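# Fair Post-Processing at Every Threshold: Sharp Trade-Offs for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For disjoint groups, transporting model outputs to their Wasserstein-1 barycenter gives exact strong demographic parity with the fewest prediction changes on average over thresholds. We extend this result to overlapping groups, to arbitrary fairness tolerances, and to each individual threshold. Our benchmark is the best fair classifier designed separately for each threshold. One post-processed score can always match this benchmark if and only if the groups form a hierarchy. For any family of groups and a prescribed reference distribution, one score comes within a factor of the benchmark that depends only on how the groups intersect, and we determine this factor exactly. It equals $2r-1$ for two attributes with $r\le r'$ values, and is exponential in the number of values for three or more attributes.

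## 1 INTRODUCTION

A risk score used in lending, hiring or health care is often shared by several decision makers, each of whom chooses a threshold. Its fairness should therefore not depend on that choice. Jiang et al. (2019) formalized this as strong demographic parity (SDP), which requires all protected groups to have the same score distribution. They proved that optimal transport to the Wasserstein-1 barycenter attains SDP with the least expected number of prediction changes under a uniformly random threshold.

Their proof assumes disjoint groups, so that each group can be transported separately. This fails as soon as parity is required both by gender and by race. Replacing the groups by their intersections imposes a stronger and possibly much more costly requirement. For example, the exclusive-or of two independent uniform bits is already independent of each bit, yet equalizing its distribution over the four intersections changes half of the predictions.

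Overlap also couples the thresholds. The classifiers obtained by thresholding one score are nested, whereas the cheapest fair classifiers for different thresholds need not be. In this paper we determine what nestedness costs, for exact and for approximate parity.

Theorem 1 gives the optimal factor for every family of groups when the reference distribution is prescribed. The factor does not depend on the group sizes, the tolerances or the score distribution. Theorem 2 also optimizes the reference. It shows that exact optimality extends precisely to hierarchical families, and it contains the theorem of Jiang et al. as a special case.

## 2 STRONG DEMOGRAPHIC PARITY WITH TOLERANCES

Let $S\in[0,1]$ be a score and $A$ a vector of sensitive attributes with values in a finite set $\mathcal A$, whose elements we call *cells*. The *population* is the vector $\pi$ with $\pi_a=\mathbb P(A=a)>0$.

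The protected groups form a nonempty family $\mathcal G$ of distinct nonempty subsets of $\mathcal A$. Its incidence matrix is $M_{G,a}=\mathbb 1_{a\in G}$, and $p=M\pi$ lists the group probabilities. We write $k$ for the largest number of groups containing one cell. Two kinds of families are of special interest:

- $\mathcal G$ is a *hierarchy* if any two groups are disjoint or nested.
- $\mathcal G$ is a *grid* if $\mathcal A$ is a product of $k$ sets of attribute values and the groups are the sets $\{a:a_i=j\}$.

Fix tolerances $\varepsilon_G\ge0$. A possibly randomized classifier $\hat Y$ is *fair at level* $\theta\in[0,1]$ if
$$|\mathbb P(\hat Y=0\mid A\in G)-\theta|\le\varepsilon_G\qquad\forall G\in\mathcal G .$$
A *post-processing* is a variable $T\in[0,1]$ jointly distributed with $(A,S)$. Given a *reference* distribution $\nu$ on $[0,1]$ with cumulative distribution function (CDF) $F_\nu$, we call $T$ *$\nu$-fair* if $\mathbb 1_{T>\tau}$ is fair at level $F_\nu(\tau)$ for every $\tau\in[0,1]$.

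Zero tolerances give SDP, while $\varepsilon_G=1$ leaves $G$ unconstrained. With a common tolerance $\varepsilon$, a score is $\nu$-fair for some $\nu$ exactly when group acceptance rates differ by at most $2\varepsilon$ at every threshold.

The probability that a prediction changes at threshold $\tau$ is
$$\Delta_T(\tau)=\mathbb P(\mathbb 1_{S>\tau}\ne\mathbb 1_{T>\tau}).$$
Jiang et al. minimize its average, $\int_0^1\Delta_T(\tau)\,d\tau=\mathbb E|S-T|$.

Let $D(\tau,\theta)$ be the minimum of $\mathbb P(\hat Y\neq\mathbb 1_{S>\tau})$ over classifiers that are fair at level $\theta$, and let $D^*(\tau)=\min_\theta D(\tau,\theta)$. Every $\nu$-fair $T$ satisfies
$$\Delta_T(\tau)\ge D(\tau,F_\nu(\tau))\ge D^*(\tau).$$
We ask how nearly a single $T$ can attain these bounds at all thresholds.

## 3 FAIR POST-PROCESSING AT EVERY THRESHOLD

### 3.1 OPTIMALITY FOR A GIVEN REFERENCE

**Preliminary.** A *path* is a coordinatewise nondecreasing, right-continuous map $n:[0,1]\to\mathbb R_+^{\mathcal A}$ with $n(1)=\pi$. The path of $T$ is $n_a(\tau)=\mathbb P(A=a,T\le\tau)$, and we denote the path of $S$ by $m$. The following standard fact underlies Proposition 1 of Jiang et al.

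**Lemma 1.** *A post-processing with path $n$ satisfies $\Delta_T(\tau)\ge\|m(\tau)-n(\tau)\|_1$. Every path belongs to a post-processing that attains equality for all $\tau$.*

*Proof.* The inequality holds cell by cell. For equality, let $F_a=m_a/\pi_a$. Given $A=a$ and $S$, draw $U$ uniformly from $[F_a(S-),F_a(S)]$, and let $T$ be the $U$-quantile of the CDF $n_a/\pi_a$. Within cell $a$ the variable $U$ is uniform. Up to null sets, the events $S\le\tau$ and $T\le\tau$ are $U\le m_a(\tau)/\pi_a$ and $U\le n_a(\tau)/\pi_a$. ∎

If $S$ has no atoms, this $T$ is a deterministic nondecreasing function of $S$ in each cell. The same argument shows that
$$D(\tau,\theta)=\min\big\{\|m(\tau)-f\|_1:\ 0\le f\le\pi,\ \ |(Mf)_G-\theta p_G|\le\varepsilon_Gp_G\ \ \forall G\big\}.\tag{1}$$

For a nonzero matrix $Z$ with columns indexed by $\mathcal A$, let $Z_{I,B}$ be its submatrix with rows $I$ and columns $B$. Taking maxima over all invertible square submatrices, define
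$$N(e)=\max_{I,B}\|Z_{I,B}^{-1}e_I\|_1,\qquad \chi(Z)=\max_{c\in\mathcal A}N(Z\mathbf 1_c),\qquad \kappa(Z)=\max_{\|e\|_1\le1}N(e),$$
where $\mathbf 1_c$ is a coordinate vector. Then $N$ is a seminorm and $N(Zx)\le\chi(Z)\|x\|_1$. We abbreviate $\chi=\chi(M)$ and $\kappa=\kappa(M)$.

**Optimal Trade-Offs.** Our main result identifies $\chi$ as the cost of using one score for all thresholds.

**Theorem 1.** *Let $\mathcal G$ be any family of groups.*

*(i) For every population, score, choice of tolerances and reference $\nu$, there is a $\nu$-fair $T$ with*
$$\Delta_T(\tau)\le\chi\,D(\tau,F_\nu(\tau))\qquad\forall\tau\in[0,1].$$

*(ii) The factor is optimal, even on average. For some population, score, tolerances and reference, every $\nu$-fair $T$ satisfies*
$$\mathbb E|S-T|\ge\chi\int_0^1D(\tau,F_\nu(\tau))\,d\tau>0 .$$

The factor can be evaluated for the families of Section 2, as we show in Appendix B.

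**Proposition 1.**

*(i) For a hierarchy, $\chi=1$. For every other family, $\chi\ge2$.*

*(ii) For a grid of two attributes with $2\le r\le r'$ values, $\chi=2r-1$ and $\kappa\le 2r$.*

*(iii) For a grid of $k\ge3$ attributes with $r\ge2$ values each, let $q=k(r-1)+1$. Then $\chi\ge(k-1)^{r-1}$ and $\chi,\kappa\le qk^{q/2}$. Moreover, uniformly in $r$ as $k\to\infty$,*
$$\log\chi=\big(\tfrac12+o(1)\big)\,k(r-1)\log k .$$

For disjoint groups, Theorem 1(i) follows by clipping each group CDF. With overlap, a correction to one group disturbs others, and the corrections must remain monotone in $\tau$. The next lemma resolves this for any system of linear constraints. Put
$$R(e)=\inf_{e'\ge e}N(e').$$
This function is continuous, since $|R(e)-R(\tilde e)|\le N(e-\tilde e)$.

**Lemma 2.** *Let $Z\in\mathbb R^{K\times\mathcal A}$ be nonzero. Let $b:[0,1]\to\mathbb R^K$ be continuous with concave coordinates, $b(0)\ge0$ and $b(1)\ge Z\pi$. For every path $m$ and reference $\nu$, there is a path $n$ such that, for all $\tau$,*
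$$Zn(\tau)\le b(F_\nu(\tau)),\qquad \|m(\tau)-n(\tau)\|_1\le R\big(Zm(\tau)-b(F_\nu(\tau))\big).\tag{2}$$

*Proof.* We first treat finitely many thresholds. Let $0=m_0\le\dots\le m_\ell=\pi$ and $0=\theta_0\le\dots\le\theta_\ell=1$. Write $b_i=b(\theta_i)$ and $e_i=Zm_i-b_i$, so that $e_0\le0$ and $e_\ell\le0$. We seek $0=n_0\le\dots\le n_\ell=\pi$ with $Zn_i\le b_i$ and $\|m_i-n_i\|_1\le R(e_i)$.

We may assume that the $\theta_i$ are strictly increasing and that each coordinate of $b$ is strictly concave. Otherwise, replace $\theta_i$ by $(1-\eta)\theta_i+\eta i/\ell$, add $\eta\theta(1-\theta)$ to each coordinate of $b$, and take a limit of solutions along a sequence $\eta\downarrow0$.

*Step 1: duality.* Let $\mathcal N$ be the set of sequences $0=n_0\le\dots\le n_\ell=\pi$ with $Zn_i\le b_i$. It is compact and convex, and by concavity it contains $(\theta_i\pi)_i$. Suppose that no member satisfies all the distance bounds. Separating $\mathcal N$ from the corresponding product of $\ell_1$ balls gives vectors $g_1,\dots,g_{\ell-1}$ with
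$$\min_{n\in\mathcal N}\sum_{i=1}^{\ell-1}\langle g_i,m_i-n_i\rangle>\sum_{i=1}^{\ell-1}\|g_i\|_\infty R(e_i).\tag{3}$$
By linear programming duality, the left side is the maximum of
$$\sum_{i=1}^{\ell-1}\langle u_i,e_i\rangle-\sum_{i=1}^{\ell}\langle s_i,m_i-m_{i-1}\rangle\tag{4}$$
over $u_i\in\mathbb R^K_+$ and $s_i\in\mathbb R_+^{\mathcal A}$ subject to
$$Z^\top u_i=g_i+s_i-s_{i+1},\qquad 1\le i<\ell.\tag{5}$$
Fix an optimal dual solution and an index $1\le i<\ell$, and put $\omega=\|g_i\|_\infty$. Let $Q$ be the polyhedron of vectors $u\ge0$, supported within the support of $u_i$, such that
$$(Z^\top u)_a\le\omega\ \text{ if }s_{i,a}=0,\qquad (Z^\top u)_a\ge-\omega\ \text{ if }s_{i+1,a}=0 .$$
By (5), $u_i\in Q$.

*Step 2: $Q$ is bounded.* Otherwise $Q$ has a nonzero recession direction $d\ge0$. It is supported within the support of $u_i$. It satisfies $(Z^\top d)_a\le0$ where $s_{i,a}=0$, and $(Z^\top d)_a\ge0$ where $s_{i+1,a}=0$. After scaling $d$ down, the vectors $u_i-d$, $s_i-Z^\top d$ and $s_{i+1}+Z^\top d$ are all nonnegative.

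We can therefore move $d$ to either neighboring threshold:
$$(u_{i-1},u_i,s_i)\mapsto(u_{i-1}+d,\ u_i-d,\ s_i-Z^\top d),$$
$$(u_i,u_{i+1},s_{i+1})\mapsto(u_i-d,\ u_{i+1}+d,\ s_{i+1}+Z^\top d).$$
Each move preserves (5). The first changes (4) by $\langle d,b_i-b_{i-1}\rangle$, and the second by $\langle d,b_i-b_{i+1}\rangle$. At the two ends we omit the nonexistent variable $u_0$ or $u_\ell$. This can only increase the change, because $e_0,e_\ell\le0$.

The function $\theta\mapsto\langle d,b(\theta)\rangle$ is strictly concave, so its value at $\theta_i$ exceeds at least one of its values at $\theta_{i-1}$ and $\theta_{i+1}$. One of the moves thus increases (4), contradicting optimality.

*Step 3: vertices.* Let $u$ be a nonzero vertex of $Q$, with support $I$. Its active constraints determine $u_I$ uniquely. Hence there is a set $B$ of cells such that $Z_{I,B}$ is invertible and $|(Z^\top u)_a|=\omega$ on $B$. For every $e'\ge e_i$,
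$$\langle u,e_i\rangle\le\langle u_I,e'_I\rangle=\langle Z_{I,B}^\top u_I,\,Z_{I,B}^{-1}e'_I\rangle\le\omega N(e').$$
The resulting bound also holds for $u=0$. By Step 2, $u_i$ is a convex combination of vertices, so $\langle u_i,e_i\rangle\le\|g_i\|_\infty R(e_i)$. This holds for every $i$, and the second sum in (4) is nonnegative. We have contradicted (3), which proves the finite statement.

*Step 4: all thresholds.* Apply the finite statement to the values of $m$ and $F_\nu$ on successively finer dyadic grids in $[0,1)$, adding the endpoints $(0,0)$ and $(\pi,1)$. A diagonal subsequence gives a nondecreasing function on the dyadic points, with values between $0$ and $\pi$, that satisfies (2). Define $n(\tau)$ as its right limit for $\tau<1$, and set $n(1)=\pi$. Then (2) holds everywhere, because $m$ and $F_\nu$ are right-continuous and $b$ and $R$ are continuous. ∎

*Proof of Theorem 1.* Apply Lemma 2 with
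$$Z=\begin{pmatrix}M\\-M\end{pmatrix},\qquad b(\theta)=\begin{pmatrix}(p_G(\varepsilon_G+\theta))_G\\(p_G(\varepsilon_G-\theta))_G\end{pmatrix},\tag{6}$$
and realize the resulting path by Lemma 1. An invertible submatrix of $Z$ cannot use both copies of a row, so $\chi(Z)=\chi$ and $\kappa(Z)=\kappa$. For any $f\in\mathbb R^{\mathcal A}$ with $Zf\le b(F_\nu(\tau))$, we may take $e'=Z(m(\tau)-f)$ in the definition of $R$. This gives
$$\Delta_T(\tau)\le\chi\,\|m(\tau)-f\|_1,\tag{7}$$
and (i) follows from (1). Part (ii) is Lemma 4 in Appendix A, applied to a triple $(I,B,c)$ attaining $\chi$. ∎

**Remark 1.** Lemma 2 covers other criteria as well. Requiring each group's acceptance rate to lie between $\frac45(1-\theta)$ and $1-\theta$ changes only $b$, so the factor $\chi$ still applies. Bounding the sum of pairwise disparities at every threshold is also a finite linear system. Its factor $\chi(Z)$ may depend on $p$, but not on the bound or the score.

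### 3.2 CHOICE OF THE REFERENCE

We now let the benchmark choose its level separately at each threshold. Let $\rho$ be the least constant with the following property: for every population, score and choice of tolerances, there are a reference $\nu$ and a $\nu$-fair $T$ with $\Delta_T(\tau)\le\rho D^*(\tau)$ for all $\tau$.

**Theorem 2.**

*(i) For a hierarchy, $\rho=1$. Thus one fair post-processing satisfies $\Delta_T(\tau)=D^*(\tau)$ at every threshold.*

*(ii) For every other family, $2\le\rho\le k\kappa$.*

*(iii) For a grid of two attributes with $2\le r\le r'$ values, $2r-1\le\rho\le4r$. When all tolerances are zero, the optimal factor is exactly $2r-1$.*

The reference is supplied by a lattice argument in the style of Topkis (1978).

**Lemma 3.** *Let $H:\mathbb R^{\mathcal A}\to\mathbb R_+$ be continuous, with $H(0)=0$ and*
$$H(x+w)+H(x+w')\le H(x)+H(x+w+w')\qquad\forall x,\ \forall w,w'\ge0.\tag{8}$$
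*Then the largest minimizer $\theta(\tau)$ of $H(m(\tau)-\theta\pi)$ over $\theta\in[0,1]$ is a CDF on $[0,1]$.*

*Proof.* Suppose that $\tau<\tau'$ and $\theta=\theta(\tau)>\theta'=\theta(\tau')$. By (8),
$$H(m(\tau)-\theta'\pi)+H(m(\tau')-\theta\pi)\le H(m(\tau)-\theta\pi)+H(m(\tau')-\theta'\pi).$$
Hence $\theta$ is also a minimizer at $\tau'$, a contradiction. So $\theta(\cdot)$ is nondecreasing. Its right limit at $\tau$ is a minimizer by continuity, and therefore equals $\theta(\tau)$. Finally, $\theta(1)=1$ because $m(1)=\pi$. ∎

Since $M\ge0$, condition (8) holds whenever $H(x)=\sum_Gh_G((Mx)_G)$ with convex functions $h_G$.

*Proof of Theorem 2.* The lower bounds are established in Appendix A. For each upper bound we choose $H$, obtain $\nu$ from Lemma 3, and construct $T$ as in Theorem 1. Write $x(\tau)=m(\tau)-F_\nu(\tau)\pi$.

(i) Let $H(x)$ be the $\ell_1$ distance from $x$ to $\{x':|(Mx')_G|\le\varepsilon_Gp_G\ \forall G\}$. By duality,
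$$H(x)=\max_{\|M^\top\phi\|_\infty\le1}\Big\{\langle M^\top\phi,x\rangle-\sum_G\varepsilon_Gp_G|\phi_G|\Big\}.$$
Change variables to $\psi_G=\sum_{G'\supseteq G}\phi_{G'}$. Then $\phi_G=\psi_G-\psi_{G^+}$, where $G^+$ is the parent of $G$. Also $(M^\top\phi)_a=\psi_{G(a)}$, where $G(a)$ is the smallest group containing $a$. We read $\psi$ as zero when the group in question does not exist.

Let $\psi$ and $\psi'$ be optimal for $x+w$ and $x+w'$. Use their coordinatewise maximum for $x+w+w'$ and their coordinatewise minimum for $x$. Both are feasible. The sum of the linear terms does not decrease, because $w,w'\ge0$. The sum of the penalties does not increase, because for real numbers
$$|\alpha\vee\alpha'-\beta\vee\beta'|+|\alpha\wedge\alpha'-\beta\wedge\beta'|\le|\alpha-\beta|+|\alpha'-\beta'| .$$
This proves (8). Since $\chi=1$, (7) and (1) give
$$\Delta_T(\tau)\le H(x(\tau))=\min_\theta H(m(\tau)-\theta\pi)\le D^*(\tau).$$

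(ii) Let $H(x)=\sum_G(|(Mx)_G|-\varepsilon_Gp_G)_+$. Taking $e'=e_+$ in the definition of $R$ gives $\Delta_T(\tau)\le\kappa H(x(\tau))$. For any $\theta$ and any $f$ feasible in (1),
$$H(x(\tau))\le H(m(\tau)-\theta\pi)\le\|M(m(\tau)-f)\|_1\le k\|m(\tau)-f\|_1 .$$
Hence $\rho\le k\kappa$.

(iii) The bound $4r$ follows from (ii) and Proposition 1. For zero tolerances, let $M^{(1)}$ and $M^{(2)}$ be the blocks of $M$ for the attributes with $r$ and $r'$ values. Put
$$H(x)=(r-1)\|M^{(1)}x\|_1+r\|M^{(2)}x\|_1 .$$
By (2) and inequality (10) in Appendix B, $\Delta_T(\tau)\le H(x(\tau))$. Each block is an $\ell_1$ contraction. For any $\theta$ and any $f$ feasible in (1), we therefore have
$$H(x(\tau))\le H(m(\tau)-\theta\pi)=H(m(\tau)-f)\le(2r-1)\|m(\tau)-f\|_1 .\qquad∎$$

**Remark 2.** Let $\mu_G$ be the score distribution of group $G$, with CDF $F_G$. For disjoint groups and zero tolerances, $D^*(\tau)=\min_\theta\sum_Gp_G|F_G(\tau)-\theta|$. Integrating Theorem 2(i) over $\tau$ gives
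$$\min_{T\text{ satisfies SDP}}\mathbb E|S-T|=\min_\nu\sum_Gp_G\,\mathcal W_1(\mu_G,\nu),$$
which is the theorem of Jiang et al. The zero-tolerance reference in Theorem 2(iii) is also a Wasserstein-1 barycenter, with weights $(r-1)p_G$ on the first attribute and $rp_G$ on the second.

### 3.3 COMPUTATION

For an empirical distribution, $m$ is a step function with values $m_i$, and each benchmark value $D_i^*$ is a linear program by (1). We then minimize $t$ over nondecreasing sequences $0\le n_i\le\pi$ and $0\le\theta_i\le1$ subject to
$$Zn_i\le b(\theta_i),\qquad\|m_i-n_i\|_1\le tD_i^*,$$
with $Z$ and $b$ as in (6). This is a linear program of size polynomial in the numbers of individuals and groups, since only occupied cells enter. Its value obeys the upper bounds of Theorem 2, and Lemma 1 turns its solution into quantile matching within cells. Neither $\chi$ nor $\kappa$ has to be computed.

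## 4 RELATED WORK

One line of work treats disjoint groups through optimal transport. Chzhen et al. (2020) and Le Gouic et al. (2020) characterize optimal fair regression by Wasserstein-2 barycenters, and Chzhen and Schreuder (2022) derive a trade-off curve. Agarwal et al. (2019) use tolerances that are uniform over thresholds, and Kwegyir-Aggrey et al. (2022) study repair across thresholds. Recent relaxations include pairwise Wasserstein constraints (Wang et al., 2026), penalties (Generali Lince et al., 2026) and parity at selected thresholds (Charpentier et al., 2026). For several attributes, the closed-form predictor of Hu et al. (2024) equalizes all intersections. The pointwise-median description of Wasserstein-1 barycenters, which Lemma 3 extends, appears in Carlier et al. (2023).

A second line treats overlapping groups for one classifier (Yang et al., 2020; Xian and Zhao, 2024), without requiring consistency between thresholds. The link between the two problems is nestedness. Gaucher et al. (2023) show that, for observed disjoint groups, optimal fair cost-sensitive classifiers are thresholds of one score. Divol and Gaucher (2024) show that this can fail when the attribute is hidden. We measure the cost of nestedness, in prediction changes, when groups overlap.

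The quantities $\kappa$ and $\chi$ are versions of the constant of Hoffman (1952) and of circuit imbalance measures (Ekbatani et al., 2022). Step 2 of Lemma 2 adapts the exchange argument behind the sensitivity theorem of Cook et al. (1986) to a chain of coupled programs. Controlling a distance through regularity of dual solutions is also the approach of Błasiok et al. (2023) to calibration.

## 5 CONCLUSIONS

One fair score can always be optimal at all thresholds, for all tolerances, precisely when the groups form a hierarchy. For a prescribed reference we found the exact factor for every family of groups. When the reference is also optimized, a gap remains in general: for two attributes the factor is $2r-1$ under exact parity, while our bounds for arbitrary tolerances are $2r-1$ and $4r$. All results concern a given distribution, and use the sensitive attributes at prediction time.

# Appendix

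## A Lower Bounds

Write $M_I$ for the rows of $M$ indexed by $I\subseteq\mathcal G$.

**Lemma 4.** *Let $B$ index a basis of the column space of $M_I$. Let $z\ne0$ be supported on $B$, with $M_Iz=M_I\mathbf 1_c$ for a cell $c$. Give tolerance $\varepsilon$ to the groups in $I$ and tolerance $1$ to the others. There are a population and $\varepsilon_0>0$ such that, for each $\varepsilon\in[0,\varepsilon_0)$, some $S$ and $\nu$ satisfy*
$$\mathbb E|S-T|\ge\|z\|_1\int_0^1D(\tau,F_\nu(\tau))\,d\tau>0$$
*for every $\nu$-fair $T$. If $z$ has entries of both signs, the same inequality holds for every $T$ that is fair for some reference.*

*Proof. The population.* Choose $v$ positive on $B$ and zero elsewhere. If $z$ has both signs, choose it with $\langle\operatorname{sign}z,v\rangle=0$. For $a\notin B$, let $z^a$ be the vector supported on $B$ with $M_Iz^a=M_I\mathbf 1_a$. For small $\eta>0$, the vector $\pi=v+\eta\sum_{a\notin B}(\mathbf 1_a-z^a)$ is positive. Rescale $v$ and $\pi$ together so that $\pi$ has mass one. Then $M_Iv=p_I$.

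*A certificate.* Among vectors $\phi\in\mathbb R^I$ with $(M_I^\top\phi)_B=\operatorname{sign}z_B$, choose one minimizing $\sum_Gp_G|\phi_G|$, and put $y=M_I^\top\phi$. The optimality condition supplies $\sigma\in[-1,1]^I$ and $\xi\in\mathbb R^{\mathcal A}$ with
$$\sigma_G\phi_G=|\phi_G|,\qquad(M\xi)_G=p_G\sigma_G\qquad\forall G\in I.$$
Choose $\varepsilon_0$ so that $\bar m=\pi/2+\varepsilon\xi$ lies strictly between $0$ and $\pi$ whenever $0\le\varepsilon<\varepsilon_0$.

*The score.* Choose $0<t<1/2$ with $0\le\bar m\pm tv\le\pi$. Then choose $\delta>0$ with $\delta|z|\le tv$ and $\bar m+\delta z-\delta\mathbf 1_c\ge0$. Put $h=1/(4\|y\|_\infty)\le1/4$, and define $m$ and $F_\nu$ by

| $\tau$ | $[0,\frac12)$ | $[\frac12,\frac12+h)$ | $[\frac12+h,1)$ |
|---|---|---|---|
| $m(\tau)$ | $\bar m-tv$ | $\bar m+\delta z$ | $\bar m+tv$ |
| $F_\nu(\tau)$ | $\frac12-t$ | $\frac12$ | $\frac12+t$ |

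On the outer intervals $D(\tau,F_\nu(\tau))=0$. On the middle interval, $f=m(\tau)-\delta\mathbf 1_c$ is feasible in (1). Hence $\int_0^1 D(\tau,F_\nu(\tau))\,d\tau\le h\delta$.

*The cost.* Let $n$ be the path of $T$, and fix $\tau$ in the middle interval. Fairness at level $\theta$ implies
$$\langle y,n(\tau)\rangle\le\theta\langle\phi,p_I\rangle+\varepsilon\sum_{G\in I}p_G|\phi_G|=\langle y,\bar m\rangle+(\theta-\tfrac12)\langle y,v\rangle .$$
The last term vanishes if $\theta=1/2$, and also if $z$ has both signs. In either case $x=m(\tau)-n(\tau)$ satisfies
$$\delta\|z\|_1\le\langle y,x\rangle\le\|x_B\|_1+\|y\|_\infty\|x_{\mathcal A\setminus B}\|_1 .\tag{9}$$
The same calculation shows that $m(\tau)$ itself is infeasible at level $1/2$, so $D(\tau,1/2)>0$.

Let $C_{\rm out}$ and $C_{\rm mid}$ be the integrals of $\|m-n\|_1$ over the outer and middle intervals. For $a\notin B$, the coordinate $m_a$ is constant on $[0,1)$ and $n_a$ is nondecreasing. So $|m_a-n_a|\ge|x_a|$ throughout one of the outer intervals, each of which has length at least $1/4$. It follows that $\|x_{\mathcal A\setminus B}\|_1\le4C_{\rm out}$. Integrating (9) over the middle interval gives
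$$h\delta\|z\|_1\le C_{\rm mid}+C_{\rm out}\le\mathbb E|S-T| .\qquad∎$$

**Crossing groups.** If $\mathcal G$ is not a hierarchy, some pair $I=\{G,G'\}$ has cells with columns $(1,1)$, $(0,1)$ and $(1,0)$. Expressing the third in terms of the first two gives $z=(1,-1)$. Hence $\chi\ge2$. Lemma 4 also gives $\rho\ge2$, because $D^*\le D$.

**Two attributes.** View the groups as the vertices, and the cells as the edges, of the complete bipartite graph $K_{r,r'}$. Take $I=\mathcal G$, an edge $c$ on a cycle of length $2r$, and a spanning tree $B$ containing the rest of that cycle. Then $z$ alternates between $+1$ and $-1$ on $2r-1$ edges. Lemma 4 gives the lower bounds in Theorem 2(iii), including the one for $\varepsilon=0$.

Here we can take $\varepsilon_0=1/6$ for all $r,r'$. Normalize $v$ to mass one and let $\pi$ be the product of its marginals, so that $M\pi=Mv$. Since $(p_G\sigma_G)_G$ lies in the column space of $M$, its sums over the two attributes have a common value $\bar\sigma\in[-1,1]$. For the cell $a$ in groups $G,G'$, we may take $\xi_a=\pi_a(\sigma_G+\sigma_{G'}-\bar\sigma)$, and then $|\xi|\le3\pi$. Thus the factor $2r-1$ in Theorem 1 is optimal for each common tolerance $\varepsilon<1/6$.

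## B Values of the Constants

We prove Proposition 1. Note first that expanding a column of $M$ in a column basis gives coefficients of $\ell_1$ norm at most $\chi$, as we may take $I$ to be a row basis.

**Hierarchies.** Let $M_{I,B}$ be invertible. Each nonzero column of $M_I$ is the indicator of $\{G'\in I:G'\supseteq G\}$ for some $G\in I$. These indicators form a unitriangular system under inclusion, so distinct nonzero columns are independent. The basis $B$ therefore contains a copy of each of them, and $\chi=1$. The bound $\chi\ge2$ for other families was shown in Appendix A.

**Two attributes.** Negating the rows of $M^{(2)}$ turns $M$ into an oriented incidence matrix $\tilde M$ of $K_{r,r'}$. Call the $r$ vertices of the first attribute *left* vertices.

If $\tilde M_{I,B}$ is invertible, then $B$ is a forest. Each of its components, including isolated vertices, has a vertex outside $I$, since the rows of a component sum to zero on $B$. As $|I|=|B|$, there is exactly one such vertex, which we call the root.

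For distinct vertices $w,w'$, the vector $\tilde M_{I,B}^{-1}(\mathbf 1_w-\mathbf 1_{w'})_I$ is a unit flow. It follows the path from $w$ to $w'$ if they share a component, and otherwise the two disjoint paths joining them to their roots. Each edge has one left endpoint. A left vertex meets at most two of the edges used, and at most one if it is $w$ or $w'$. The $\ell_1$ norm of the flow is therefore at most
$$2r-\#\{\text{left vertices among }w,w'\}=\lambda_w+\lambda_{w'},$$
where $\lambda=r-1$ on left vertices and $\lambda=r$ on the others.

For any $x$, the vector $\tilde Mx$ sums to zero. It is thus a nonnegative combination of vectors $\mathbf 1_w-\mathbf 1_{w'}$, with $w$ in its positive support and $w'$ in its negative support. Summing the preceding bound gives
$$\|M_{I,B}^{-1}(Mx)_I\|_1\le(r-1)\|M^{(1)}x\|_1+r\|M^{(2)}x\|_1 .\tag{10}$$
Taking $x=\mathbf 1_c$ shows $\chi\le2r-1$, and the cycle in Appendix A gives equality. Each column of $\tilde M_{I,B}^{-1}$ is a unit flow along one path, which has at most $2r$ edges. Hence $\kappa\le2r$.

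**Three or more attributes.** The matrix $M$ has rank $q$, and its columns have Euclidean norm $\sqrt k$. By Hadamard's inequality, every minor has absolute value at most $k^{q/2}$. Nonzero minors have absolute value at least one. Cramer's rule therefore gives $\chi,\kappa\le qk^{q/2}$.

For the lower bound, let $\gamma(r)\le\chi$ be the largest absolute coefficient in the expansion of a column of $M$ in a column basis.

For $r=2$, linear relations among columns are exactly affine relations among points of $\{0,1\}^k$. Expanding $(1,\dots,1)$ in terms of the origin and the unit vectors gives $\gamma(2)\ge k-1$. Next, let $X$ be an invertible $k\times k$ matrix with entries in $\{0,1\}$. Its columns and the origin form an affine basis, and every entry of $X^{-1}$ occurs in the expansion of a unit vector. Alon and Vu (1997) proved that the largest absolute entry of such an inverse, over all $X$, is $k^{(1/2+o(1))k}$. Hence $\gamma(2)\ge k^{(1/2+o(1))k}$.

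We claim that $\gamma(r+1)\ge\gamma(r)\gamma(2)$. Let the expansion of a cell $c$ in a basis $B\subseteq\{1,\dots,r\}^k$ attain $\gamma(r)$ at $a\in B$. By symmetry, the cube $\prod_i\{a_i,r+1\}$ has a basis $B'$ in which the expansion of $a$ attains $\gamma(2)$.

A vector lying in the column spans of both $B$ and $B'$ is supported on the $k$ groups containing $a$, and has the same total on each attribute. It is therefore a multiple of column $a$. Consequently $(B\setminus\{a\})\cup B'$ is independent, and it extends to a basis. Substituting the expansion of $a$ into that of $c$ produces a coefficient of absolute value $\gamma(r)\gamma(2)$, which proves the claim.

Thus $\gamma(2)^{r-1}\le\chi\le qk^{q/2}$. The two lower bounds on $\gamma(2)$ now give $\chi\ge(k-1)^{r-1}$ and the asymptotic formula, uniformly in $r$. ∎
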